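# Scheduling task graphs with mixed memory intensities under global DVFS: a log-squared approximation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cores that share a clock must run compute-bound and memory-bound tasks at the same frequency. The theory of this setting, global DVFS (Dynamic Voltage and Frequency Scaling), gives the best frequencies for a fixed schedule of a task graph, but leaves open how well the schedule itself can be chosen. This article answers that question for $N$ tasks with individual memory intensities, assuming unrestricted frequencies and dynamic power $f^\alpha$ for a fixed integer $\alpha\ge2$. We give a polynomial-time algorithm that meets a dynamic energy budget, idle cores included, and finishes within $O(\log^2N)$ times the optimal time. Unless NP has quasi-polynomial algorithms, no polynomial-time algorithm achieves $\log^{2-\epsilon}N$. With preemption, the two bounds become $O(\log N)$ and $\log^{1-\epsilon}N$. The hard instances have many cores, no idle power and widely spread intensities. Finally, when idle cores draw no power, we show that the worst-case slowdown of a shared clock against per-core clocks at equal energy is $(\log N)^{2-o(1)}$.

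## 1 Introduction

A multicore processor can save energy by running slowly or save time by running fast, and every scheduler must trade one against the other. The *laptop problem* asks for the fastest execution within an energy budget. The *server problem* asks for the cheapest execution within a deadline. Under *local* DVFS each core has its own frequency. Under *global* DVFS, which is simpler to build, one frequency serves the whole chip.

With a single clock it matters which tasks run together. A narrow, compute-bound part of an application benefits from a high frequency. A wide or memory-bound part wastes energy at that frequency. The scheduler would like to keep the two apart, but the precedence constraints may force it to alternate between them.

Trehan, Vandierendonck, Karakonstantis and Nikolopoulos [16] introduced a model of global DVFS that charges for memory stalls and idle cores. They study the frequencies for a given schedule and propose a criterion for comparing schedules. They do not give an algorithm for finding a good schedule, and they leave tasks with different memory intensities to future work. We treat the joint choice of schedule and frequencies with an arbitrary intensity for each task. For dynamic energy, unrestricted frequencies and a fixed integer exponent $\alpha\ge2$, we prove the following.

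- Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, the laptop problem cannot be approximated within $\log^{2-\epsilon}N$, or within $\log^{1-\epsilon}N$ if preemption is allowed. This remains true if the energy budget may be exceeded by any polylogarithmic factor (Theorem 1). The instances have $N$ cores, no idle power and a wide range of intensities.
- Both exponents are tight. The factors $O(\log^2N)$ and $O(\log N)$ are achievable with no extra energy, for any number of cores and any idle power (Theorem 2).
- Without idle power, a shared clock can match the energy of per-core clocks with slowdown $O(\log^2N)$. Some applications require slowdown $\Omega((\log N/\log\log N)^2)$, even though they make no memory accesses (Theorem 3).

**Related Work:** For local DVFS without memory stalls, Pruhs, van Stee and Uthaisombut [12] gave a polylogarithmic approximation for the laptop problem. Convex programming followed by list scheduling gives a constant factor [5, 1], namely $2-1/M$ on $M$ cores [1]. For global DVFS without memory stalls, Gerards, Hurink and Kuper [6] reduce energy minimization to minimizing a weighted makespan, and bound how far a class of conventional schedulers can deviate from that criterion. Their paper and [16] are the closest to ours. We know of no earlier polylogarithmic guarantee, and no earlier superconstant hardness, for task graphs under global DVFS.

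Our hardness proof passes through the problem of sequencing a coloured task graph with few setups, which generalizes shortest common supersequence. Jiang and Li [10], Bhatia, Khuller and Naor [2] and Tovey [15] proved inapproximability results for these problems. We need a gap that is almost linear in a growing number of colours, with control over the instance size, and we prove that version here. The product construction follows [10, 2]. The starting point uses the theorems of Håstad [9] and Raz [13], with a many-prover test in the style of Feige [3]. Colours are encoded by a random code that is list-decodable from insertions, a notion studied in [8]. Chains that conflict because they operate at different time scales appear in the job shop lower bounds of [4, 11]. Our algorithm uses rounding of the kind known for time-cost tradeoffs [14], and Graham's list scheduling [7].

**Outline of the paper:** Section 2 sets up the model. Section 3 states the optimization problem and a linear relaxation. Section 4 proves the hardness result. Section 5 gives the algorithm and compares global with local DVFS. Section 6 concludes, and the Appendix contains the deferred proofs.

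## 2 Model

We use the model of [16], except that memory intensity varies from task to task. Logarithms are to base two, time intervals are half-open, and $|A|$ is the measure of a set $A$ of instants.

**Application:** An application is a directed acyclic graph (DAG) of $N\ge2$ tasks, with precedence order $\prec$. Task $v$ has a compute workload of $w_v>0$ cycles and makes $d_v\ge0$ memory accesses per cycle, spread uniformly over its execution. We call $d_v$ its *memory intensity*. An access takes time $t_a$ at any frequency. At a constant frequency $f$ the task therefore takes time
$$p_v(f)=w_v\,(1/f+d_vt_a).$$

**Computing Platform:** There are $M$ identical cores. A *schedule* of length $T$ consists of a positive step function $f(t)$ on $[0,T)$ and an interval $I_v\subseteq[0,T)$ for each task, with
$$\int_{I_v}\frac{dt}{p_v(f(t))}=1 .$$
If $u\prec v$, then $I_u$ lies entirely before $I_v$. The number $m(t)$ of running tasks never exceeds $M$. In a *preemptive* schedule, $I_v$ may be a finite union of intervals. Schedules are non-preemptive unless stated otherwise.

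**Power:** An active core draws dynamic power $f^\alpha$, including while it waits for memory. An idle core draws $Kf^\alpha$, where $0\le K\le1$. The *energy* of a schedule is
$$\int_0^T\bigl[m(t)+K(M-m(t))\bigr]f(t)^\alpha\,dt. \tag{1}$$
The bracket lies between $\max\{m(t),KM\}$ and $m(t)+KM$. The exponent $\alpha\ge2$ is a fixed integer, so all computations are rational. Hidden constants may depend on $\alpha$. Static power is discussed in Section 5.

For $K=0$ we also consider *local schedules*. In these, each task has its own frequency function $f_v(t)$, and the energy is $\sum_v\int_{I_v}f_v^\alpha$.

## 3 Energy Optimization

Suppose we are given an application, a platform, and budgets $T$ and $E$ that some schedule meets. A *$(\rho,\beta)$-algorithm* runs in deterministic polynomial time and returns a schedule of length at most $\rho T$ and energy at most $\beta E$. The laptop problem corresponds to $\beta=1$, with $T$ found by search. The server problem corresponds to $\rho=1$.

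We relax the problem by letting each task choose among a few frequencies independently. Put $\kappa=\max\{1,KM\}$ and $\Lambda=\lceil\log N\rceil$. Let $F$ be the least integer power of two with $\kappa F^\alpha T\ge E$, so that
$$E\le\kappa F^\alpha T<2^\alpha E. \tag{2}$$
Let $\mathcal F=\{F,F/2,\dots,F/2^\Lambda\}$. The relaxation has variables $\xi_{vg}\ge0$ for $g\in\mathcal F$, with $\sum_g\xi_{vg}=1$. Writing $\bar p_v=\sum_g\xi_{vg}p_v(g)$, its constraints are
$$\sum_{v\in C}\bar p_v\le2T\ \text{ for every path }C,\qquad \sum_v\bar p_v\le2MT,\qquad \sum_{v,g}\xi_{vg}\,g^\alpha p_v(g)\le2^{\alpha+1}E. \tag{3}$$
Start-time variables express the path constraints in polynomial size.

**Lemma 1.** *If a schedule, possibly preemptive, meets the budgets $T$ and $E$, then (3) is feasible. For $K=0$, the same holds for a local schedule.*

*Proof.* Round $f(t)$ up to the nearest member $\hat f(t)$ of $\mathcal F$, taking $\hat f=F$ when $f>F$. Let $\xi_{vg}$ be the fraction of task $v$ executed while $\hat f=g$. Then
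$$\bar p_v=\int_{I_v}\frac{p_v(\hat f)}{p_v(f)}\le|I_v|+\int_{I_v\cap\{f>F\}}\frac fF .$$
Consider the instants at which some task runs and $f>F$. By (1) and (2), the integral of $f/F$ over them is at most $E/(\kappa F^\alpha)\le T$. Tasks on a path do not overlap, and at most $M$ tasks run at once. This gives the first two constraints.

Task $v$ contributes $\int_{I_v}\hat f^\alpha p_v(\hat f)/p_v(f)$ to the third. The function $g^\alpha p_v(g)$ is increasing, and grows by a factor of at most $2^\alpha$ when $g$ doubles. So the integrand is at most $2^\alpha f^\alpha$ when $f\ge F/2^\Lambda$. Otherwise it is at most $(F/N)^\alpha$. The total is at most $2^\alpha E+NT(F/N)^\alpha\le2^{\alpha+1}E$.

For a local schedule, round each $f_v$ in the same way and use $\sum_v\int_{I_v}(f_v/F)^\alpha\le T$. ∎

## 4 Memory accesses and the limits of approximation

We first prove a gap for a sequencing problem with $q$ colours. We then show that a shared clock can imitate $q$ colours using about $\sqrt q$ frequencies and $\sqrt q$ task lengths.

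**Coloured graphs:** Let $G$ be a DAG in which each vertex $v$ has a colour $c(v)$. A *word for $G$* is a string of colours in which every $v$ can be assigned a position holding $c(v)$, with positions strictly increasing along edges. Many vertices may share a position. Let $\operatorname{len}(G)$ be the length of a shortest word for $G$. It is at most the number of vertices.

We also need a continuous version with a wildcard $*$. A *timetable for $G$* cuts an interval $[0,\tau)$ into finitely many pieces and labels each with a colour or with $*$. It assigns each vertex an interval $J_v$ such that:

- the instants of $J_v$ labelled $c(v)$ or $*$ have measure at least $1$;
- $J_u$ lies entirely before $J_v$ whenever $u\prec v$.

Let $x$ and $y$ be the total lengths of the coloured and the wildcard pieces. For $\lambda\ge1$, define $\operatorname{cost}_\lambda(G)$ as the infimum of $x+\lambda y$ over all timetables.

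**Lemma 2.** *If $G$ has a timetable of length $\tau$ without wildcards, then $\operatorname{len}(G)\le\tau$.*

**Lemma 3.** *For every rational $\epsilon\in(0,1)$ there are a constant $\mu\in(1,2]$ and a polynomial-time map from 3-CNF formulas to pairs $(G,D)$ with the following property. If the formula is satisfiable, then $\operatorname{len}(G)\le\mu^\epsilon D$. Otherwise $\operatorname{cost}_\mu(G)\ge\mu^{1-\epsilon}D$.*

The gap in Lemma 3 is small, but it is almost equal to the price $\mu$ of a wildcard. Products preserve this relation. Form $G\circ G'$ by replacing each vertex $v$ of $G$ with a copy of $G'$, in which $v'$ has colour $(c(v),c(v'))$. If $u\prec v$, all of copy $u$ precedes all of copy $v$.

**Lemma 4.** *We have $\operatorname{len}(G\circ G')\le\operatorname{len}(G)\operatorname{len}(G')$ and $\operatorname{cost}_{\lambda\lambda'}(G\circ G')\ge\operatorname{cost}_\lambda(G)\operatorname{cost}_{\lambda'}(G')$.*

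The price of a wildcard can then be exchanged for the number of colours.

**Lemma 5.** *Let $G$ have $n\ge2$ vertices, let $\ell=\lceil\log n\rceil$, and let $q\ge2$. In time $n^{O(q\log q)}$ one can construct a DAG $G'$ with $n\ell$ vertices and at most $q$ colours such that*
$$\frac{\ell\operatorname{cost}_q(G)}{64\log^2q}\le\operatorname{len}(G')\le\ell\operatorname{len}(G).$$

Lemmas 2–5 are proved in the Appendix.

**Lemma 6.** *For every $\epsilon\in(0,1)$ and all sufficiently large $q$, a 3-CNF formula of size $s$ can be mapped in time $s^{O(q\log^2q)}$ to an integer $X$ and a $q$-coloured DAG $G$ with $s^{O(\log q)}$ vertices. If the formula is satisfiable, then $\operatorname{len}(G)\le X$. Otherwise $\operatorname{len}(G)>q^{1-\epsilon}X$. The hidden constants depend only on $\epsilon$.*

*Proof.* Apply Lemma 3 with a rational $\epsilon_0\le\epsilon/3$, and take the $r$-fold product for $r=\lfloor\log_\mu q\rfloor$. Note that $q/2\le\mu^r\le q$. By Lemma 4, the product has $\operatorname{len}\le q^{\epsilon_0}D^r$ in the satisfiable case, and $\operatorname{cost}_q\ge q^{1-\epsilon_0}D^r/2$ otherwise. Apply Lemma 5 and set $X=\ell\lceil q^{\epsilon_0}\rceil D^r$. The gap is at least $q^{1-2\epsilon_0}/(256\log^2q)$, which exceeds $q^{1-\epsilon}$ for large $q$. ∎

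**From colours to tasks:** Let $G$ have $n$ vertices with colours $(j,i)\in[L]\times[L]$, and let $\beta\ge1$ be an integer. Put
$$R=22\beta n,\qquad \phi_j=R^{-2j}\quad(0\le j\le L).$$
A *block* $B(j,i)$ consists of $\phi_j^{-\alpha}$ independent tasks, each with workload $\phi_jR^{-i}$ and intensity $1/(t_a\phi_j)$. At frequency $\phi_j$, a block takes time $2R^{-i}$ and draws power $1$.

Replace each vertex of colour $(j,i)$ by a chain of $R^i$ *pairs*. A pair is a *payload* block $B(j,i)$ followed by a *separator* block $B(0,i)$. Every task of a block precedes every task of the next block. If $u\prec v$ in $G$, the last block of $u$ precedes the first block of $v$. Take $K=0$ and $M=N$. The number of tasks satisfies
$$N\le2nR^{(2\alpha+1)L}. \tag{4}$$

A word for $G$ of length $X$ gives a schedule of length $4X$ and energy $4n$. For each letter $(j,i)$, alternate the frequency between $\phi_j$ and $\phi_0$ in phases of length $2R^{-i}$, for four time units. All vertices assigned to that position run in lockstep.

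For the converse, consider any schedule. The *relative speed* of a task of $B(j,i)$ is $z=f(t)/\phi_j$. The task makes *progress* at rate $z/(1+z)$ and finishes when its progress reaches $R^{-i}$. Section 5 also uses a *memory-free variant*, in which all intensities are zero and the rate is $z$.

From each block choose a task of least energy as its *representative*. The representatives of one vertex never overlap in time. Let $e_v$ be the sum of $\int z^\alpha$ over the representatives of $v$. Since $B(j,i)$ has $\phi_j^{-\alpha}$ tasks, $\sum_ve_v$ is at most the energy of the schedule. Let $J_v$ be the smallest interval containing the executions of all representatives of $v$.

Call $v$ *regular* if, on every set of instants of measure $\nu\le1$, its representatives make total progress at most $2\sqrt\nu$. With memory accesses the rate of progress is below $1$, so every vertex is regular.

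**Lemma 7.** *Consider a schedule of length at most $n$ and energy at most $4\beta n$, in either variant. Its instants can be coloured, in finitely many pieces, so that for every regular $v$ the instants of $J_v$ with colour $c(v)$ have measure at least $1/16$. If all colours of $G$ have the form $(j,1)$, this also holds for preemptive schedules.*

*Proof.* An instant has *level* $j$ if $\phi_j/R\le f<R\phi_j$. These ranges are disjoint. Give an instant of level $j\ge1$ the colour $(j,i)$, where $i$ is least such that a representative of a block $B(j,i)$ is running. Give all other instants the colour $(1,1)$.

Call an instant *hot* if some running representative has $z\ge R$. The hot instants have measure at most $4\beta n/R^2\le1$.

Fix a regular vertex $v$ of colour $(j,i)$. Call progress of its representatives *stray* if it is made at a hot instant or with $z<1/R$. Regularity and the bound on the length show that the stray progress is at most
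$$4\sqrt{\beta n}/R+n/R\le5\beta n/R. \tag{5}$$

Call a representative *long* if it belongs to a block $B(j,i')$ with $i'<i$. There are at most $nR^{i-1}$ long representatives. A pair of $v$ is *spoiled* if its payload representative overlaps a long one. The *span* of a pair runs from the start of its payload representative to the end of its separator representative. The spans of the pairs of $v$ are disjoint. Since the long representative is not preempted, a spoiled pair is of one of two kinds.

1. The long representative ends strictly inside the span. This accounts for at most $nR^{i-1}$ pairs.
2. The long representative runs throughout the separator. Each such instant is hot or has $f<R\phi_j\le1/R$. As $\phi_0=1$, all progress of that separator is stray. By (5), this accounts for at most $5\beta nR^{i-1}$ pairs.

The unspoiled payloads therefore make progress at least $1-6\beta n/R$. By (5), at least $1-11\beta n/R=1/2$ of it is not stray. That progress is made at instants of level $j$ when no long representative runs, and these instants have colour $(j,i)$. By regularity, they have measure at least $1/16$.

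If $i=1$, no pair is spoiled, and the argument does not use non-preemption. ∎

Suppose now that memory accesses are present. Stretching the colouring of Lemma 7 by a factor of $16$ gives a timetable without wildcards. By Lemma 2,
$$\text{every schedule of energy at most }4\beta n\text{ has length at least }\operatorname{len}(G)/16. \tag{6}$$
For schedules longer than $n$, this is immediate from $\operatorname{len}(G)\le n$.

**Theorem 1.** *The following hold even when $K=0$ and $M=N$.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, for every $\epsilon\in(0,1)$ there is $\delta>0$ such that no $(\log^{2-\epsilon}N,\ 2^{\log^\delta N})$-algorithm exists. For preemptive schedules, no $(\log^{1-\epsilon}N,\ 2^{\log^\delta N})$-algorithm exists.*
2. *Unless $\mathrm P=\mathrm{NP}$, for every constant $\rho$ there is $\delta>0$ such that no $(\rho,N^\delta)$-algorithm exists, with or without preemption.*

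*Proof.* Take a formula of sufficiently large size $s$. Put $c=\lceil8/\epsilon\rceil$, $L=\lceil\log^cs\rceil$ and $\beta=s$. Use the $q=L^2$ colours $(j,i)$, or the $q=L$ colours $(j,1)$ in the preemptive case. Apply Lemma 6 with parameter $\epsilon/8$, build the application above, and set $T=4X$ and $E=4n$.

If the formula is satisfiable, some schedule meets both budgets. If not, (6) shows that every schedule of energy at most $\beta E$ is longer than $q^{1-\epsilon/8}T/64$.

We have $\log n=O(\log s\log\log s)$. So (4) gives
$$\log N\le L\log^2s\le L^{1+\epsilon/4}.$$
In both settings, the time factor in part 1 is thus at most $q^{1-\epsilon/4}$, which is less than $q^{1-\epsilon/8}/64$. For $\delta=1/(c+3)$ we also have $2^{\log^\delta N}\le s=\beta$. Running the algorithm for its polynomial time bound and checking its output therefore decides satisfiability. The whole procedure takes time $2^{\mathrm{polylog}\,s}$.

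For part 2, use Lemma 6 with parameter $1/2$ and a large constant $L$ such that $\sqrt q\ge64\rho$. Keep $\beta=s$. The reduction now takes polynomial time, so $N^\delta\le\beta$ for some constant $\delta>0$. ∎

Memory accesses enter this proof at one point: they make every vertex regular. Without them, a scheduler can rush through a few inconvenient tasks at a small cost in energy. A memory-bound task cannot be rushed at any cost.

## 5 Frequency Selection and Scheduling for mixed memory intensities

Section 4 used two obstacles to sharing a clock: different frequencies and different task lengths. The algorithm groups tasks by exactly these two attributes.

**Theorem 2.** *For arbitrary intensities and all $M$ and $K$, there is an $(O(\log^2N),1)$-algorithm. For preemptive schedules there is an $(O(\log N),1)$-algorithm. When $K=0$, both guarantees hold even if the budgets are met only by a local schedule.*

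*Proof.* Solve (3), which is feasible by Lemma 1. View $(\xi_{vg})_g$ as a probability distribution. By Markov's inequality, some $g_v\in\mathcal F$ makes both $p_v(g_v)$ and $g_v^\alpha p_v(g_v)$ at most three times their means. With durations $p_v(g_v)$, every path has length at most $6T$ and the total duration is at most $6MT$. Also $\sum_vg_v^\alpha p_v(g_v)=O(E)$.

Let $\ell_v$ be the least number of the form $2^iT/N$, with integer $i\ge0$, that is at least $p_v(g_v)$. Then $\ell_v\le2p_v(g_v)+T/N$. With durations $\ell_v$, paths have length at most $13T$ and the total is at most $13MT$. In particular, $\ell_v$ takes at most $\Lambda+4$ values.

List scheduling finishes within the longest path length plus the total duration divided by $M$ [7]. It therefore places the tasks, with durations $\ell_v$, inside $[0,26T)$. The interval of $v$ in this auxiliary schedule contains exactly one multiple $t_v$ of $\ell_v$.

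Group the tasks with equal triples $(t_v,\ell_v,g_v)$ into a *batch*. A batch has at most $M$ tasks, because they all run at time $t_v$ in the auxiliary schedule. Moreover, $u\prec v$ implies $t_u<t_v$. So we obtain a valid schedule by running the batches one at a time, in order of $t_v$. Start all tasks of the batch $(t,\ell,g)$ together, at frequency $\min\{g,F/\Lambda\}$.

For fixed $\ell$ and $g$ there are at most $52T/\ell$ batches. Each lasts at most $\ell(1+\Lambda g/F)$. Summing over $\ell$ and $g$ bounds the length by
$$52T(\Lambda+4)(3\Lambda+1)=O(\Lambda^2T).$$
Bound the bracket in (1) by $m(t)+KM$. The first term contributes $O(E)$, since no task runs faster than $g_v$. By (2) and $\alpha\ge2$, the second contributes at most $\kappa(F/\Lambda)^\alpha\cdot O(\Lambda^2T)=O(E)$.

Finally, divide all frequencies by a constant $C$. Every task and batch becomes at most $C$ times longer, and both energy terms fall by a factor of at least $C^{\alpha-1}$. A large enough $C$ brings the energy below $E$.

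With preemption, list schedule with durations $p_v(g_v)$, which takes time at most $12T$. Cut this schedule at every start and completion. Replace each resulting interval by one copy for each frequency $g$ used in it. In that copy, run only its tasks with $g_v=g$, at frequency $g$. The length is at most $12T(\Lambda+1)$. The energy is at most $O(E)+12\kappa T\sum_{g\in\mathcal F}g^\alpha=O(E)$. Dividing the frequencies by a constant finishes the proof as before. ∎

If all $d_v=0$, speeding up a whole schedule by a factor $\rho$ multiplies its energy by $\rho^{\alpha-1}$. Theorem 2 then approximates the server problem within $O(\log^{2(\alpha-1)}N)$, without violating the deadline.

**Theorem 3.** *Let $K=0$. For every local schedule of length $T$ and energy $E$, there is a global schedule of length $O(T\log^2N)$ and energy at most $E$. For infinitely many $N$, there are an application with all $d_v=0$ and a local schedule for it on $N$ cores such that every non-preemptive global schedule using no more energy is longer by a factor $\Omega((\log N/\log\log N)^2)$.*

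*Proof.* The first claim is part of Theorem 2. For the second, let $G$ consist of $n=L^2$ isolated vertices, one of each colour. Use the memory-free variant with $\beta=1$. Running each block $B(j,i)$ at its own frequency $\phi_j$ gives a local schedule of length $2$ and energy $2n$.

Consider a global schedule of energy at most $2n$ and length at most $n$. At least $n/2$ vertices have $e_v\le4$. By Hölder's inequality, the progress of such a vertex on a set of measure $\nu\le1$ is at most $4^{1/\alpha}\nu^{1-1/\alpha}\le2\sqrt\nu$. These vertices are therefore regular. Their colours are distinct, so Lemma 7 shows that the length is at least $n/32$. The slowdown is at least $L^2/64$. Finally, $N\ge R^L$ and (4) give $\log N=\Theta(L\log L)$. ∎

**Static power:** Suppose the chip also draws static power $c_2f+c_3$, as in [16], and $E$ bounds the total energy. We may decrease $T$ so that $c_3T\le E$. Choose $F$ as the least power of two with $\max\{\kappa F^\alpha,c_2F\}\,T\ge E$. The upper bound in (2) still holds. So does the bound $\int f/F\le T$ in Lemma 1, by whichever term attains the maximum. The schedule of Theorem 2 never exceeds frequency $F$, so its static power is at most $3E/T$. Its length and its total energy are thus both within $O(\log^2N)$ of the budgets.

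## 6 Conclusion and Future Work

For tasks with individual memory intensities and a dynamic energy budget, the best polynomial-time ratio under global DVFS has logarithmic exponent two, and exponent one with preemption, unless NP has quasi-polynomial algorithms. The hardness proof needs widely different intensities and takes idle power to be zero. It does not cover a common intensity for all tasks. In that case, Theorem 3 shows that comparison with local DVFS cannot give a smaller exponent, but a different relaxation might. The best dependence on $M$ and $K$ also remains open.

## Appendix A: Proofs

### Proof of Lemma 2

Choose $\theta$ uniformly from $[0,1)$. Mark an instant of colour $a$ if the total earlier time of colour $a$ is congruent to $\theta$ modulo $1$. Each $J_v$ contains a mark of colour $c(v)$, so the marks in time order form a word for $G$. The expected number of marks is $\tau$. ∎

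### A covering lemma

The proof of Lemma 3 needs a covering problem whose good solutions remain good under a common translation. We use two published results.

- **Håstad [9].** For every $\zeta>0$, 3SAT reduces in polynomial time to lists of equations $x_i+x_j+x_k=b$ over $\mathbb F_2$. For a satisfiable formula, some assignment satisfies at least a $1-\zeta$ fraction of the equations. Otherwise none satisfies more than a $1/2+\zeta$ fraction.
- **Raz [13].** If a two-prover one-round game has value at most $v<1$ and answer sets of size at most $k$, its $r$-fold parallel repetition has value at most $c^r$, where $c<1$ depends only on $v$ and $k$.

**Lemma 8.** *For every $\eta\in(0,1)$ there are a group $\Gamma\cong\mathbb F_2^e$ and a polynomial-time map from 3-CNF formulas to families of sets $S_Q(a)\subseteq[H]$, indexed by $Q\in\mathcal Q$ and $a\in\Gamma$, with these properties.*

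1. *If the formula is satisfiable, there are $o_Q\in\Gamma$ such that $|\bigcup_QS_Q(o_Q+a)|\le\eta H$ for every $a\in\Gamma$.*
2. *Otherwise, for every $\theta\ge0$, every $\mathcal Q'\subseteq\mathcal Q$ with $|\mathcal Q'|\ge(1-\theta)|\mathcal Q|$, and all $a_Q\in\Gamma$, we have $|\bigcup_{Q\in\mathcal Q'}S_Q(a_Q)|\ge(1-\eta-2\theta)H$.*

*Proof.* Start from Håstad's equations with $\zeta\le1/5$. Make three copies of each variable, and replace $x_i+x_j+x_k=b$ by
$$x_i^1+x_j^2+x_k^3=b,\qquad x_j^1+x_k^2+x_i^3=b,\qquad x_k^1+x_i^2+x_j^3=b.$$
In the satisfiable case, a $1-\zeta$ fraction can still be satisfied. If all three new equations hold, their sum shows that $x=x^1+x^2+x^3$ satisfies the old one. So in the unsatisfiable case, every assignment violates at least $1/10$ of the new equations.

Consider the following game. One prover receives a random equation and returns a solution of it. The other receives a random variable of that equation and returns a value. They win if they agree. In the unsatisfiable case the value is at most $29/30$, so the $r$-fold repetition has value at most $c^r$ for an absolute constant $c<1$. Put $B=\lceil4/\eta\rceil$. Choose $\Delta$, then $r$, then $\zeta$, so that
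$$(1-1/B)^{\Delta/2}\le\eta/4,\qquad\Delta^2c^r\le\eta/4,\qquad\Delta r\zeta\le\eta/4.$$

Let $\mathcal Q$ be the set of $r$-tuples of equations. Let $\Gamma=\{z\in\mathbb F_2^3:z_1+z_2+z_3=0\}^r$. The first prover's possible answers to $Q$ form a coset $b_Q+\Gamma$. A question $Y$ to the second prover is a tuple of variables. Their superscripts determine a coordinate projection $\pi_Y:(\mathbb F_2^3)^r\to\mathbb F_2^r$, which extracts the values to be compared. This map is linear and does not depend on $Q$.

Draw a random *slot* as follows. Draw $Y$ from its marginal distribution in the repeated game. Draw $Q_1,\dots,Q_\Delta$ independently, conditioned on $Y$. Draw a uniformly random function $\sigma:\mathbb F_2^r\to[B]$. Each $Q_i$ is uniform on $\mathcal Q$. The slot belongs to $S_Q(a)$ if $Q$ is one of the $Q_i$ and $\sigma(\pi_Y(b_Q+a))=1$.

This distribution has polynomial support. By rounding its probabilities, replace it with the uniform distribution on a polynomial-size list $[H]$ of slots, changing the probability of any event by at most $\eta/4$. It remains to estimate probabilities before rounding.

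In the satisfiable case, fix a good assignment $x$. If $x$ satisfies all equations of $Q$, let $b_Q+o_Q$ be its restriction to $Q$. Choose the other $o_Q$ arbitrarily. Except with probability $\Delta r\zeta$, all $Q_i$ are satisfied. Then all the values $\pi_Y(b_{Q_i}+o_{Q_i}+a)$ equal $x(Y)+\pi_Y(a)$. So the slot is covered with probability at most $1/B+\Delta r\zeta\le\eta/2$.

In the unsatisfiable case, extend $(a_Q)$ arbitrarily to $\mathcal Q$. For $i\ne j$, the values $\pi_Y(b_{Q_i}+a_{Q_i})$ and $\pi_Y(b_{Q_j}+a_{Q_j})$ agree with probability at most $c^r$, because the second prover could sample $Q_j$ from $Y$ and answer with the latter value. Thus all $\Delta$ values are distinct except with probability $\eta/4$. By Markov's inequality, at least half of the $Q_i$ lie in $\mathcal Q'$ except with probability $2\theta$. When both events occur, the slot is uncovered with probability at most $(1-1/B)^{\Delta/2}\le\eta/4$ over $\sigma$. Adding these errors proves the claim. ∎

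### Proof of Lemma 3

Put
$$\theta=\epsilon/13,\qquad\gamma=\theta^3,\qquad\mu=1+\gamma,\qquad\eta=\epsilon\gamma/8,\qquad\omega=\lceil4/\theta\rceil.$$
Apply Lemma 8 with this $\eta$, and identify $\Gamma$ with $\mathbb F_2^e$.

*Translations as time shifts.* Let $b=\lceil e/\eta\rceil$ and $U=b^e\lceil1/\eta\rceil$. For an integer $k\ge0$, let $\chi(k)\in\Gamma$ list the parities of the lowest $e$ digits of $k$ in base $b$. For $o\in\Gamma$, let $\operatorname{sh}(o)=\sum_{i=1}^eo_ib^{i-1}<b^e$. Call $k$ *ordinary* if none of its lowest $e$ digits is $b-1$. For ordinary $k$ no carries occur, so
$$\chi(k+\operatorname{sh}(o))=\chi(k)+o\qquad\text{for every }o\in\Gamma. \tag{7}$$
At most $\eta U$ integers in $[0,U)$ are not ordinary.

*Construction.* Let $W=\omega H$ and $D=UW$. The graph $G$ is a disjoint union of chains, each with vertices numbered $0,\dots,D-1$. A chain is divided into rounds $0,\dots,U-1$ of $W$ vertices. A round is divided into $H$ slots of $\omega$ consecutive vertices.

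In the *master* chain, vertex $i$ has colour $i\bmod W$. There is one further chain for each $Q\in\mathcal Q$. It has the same colours, except that in round $k$ all vertices in the slots $S_Q(\chi(k))$ have a new colour $\bot$.

*Satisfiable case.* Build a word in stages $k=-b^e,\dots,U-1$. In stage $k$, the master executes its round $k$ and chain $Q$ executes its round $k+\operatorname{sh}(o_Q)$, when these rounds exist. For each slot, write its $\omega$ master colours. Follow them with $\omega$ copies of $\bot$ if some chain needs them.

By (7) and Lemma 8, an ordinary stage has length at most $(1+\eta)W$. Every stage has length at most $2W$. Hence
$$\operatorname{len}(G)\le(1+2\eta)D+2b^eW\le(1+4\eta)D=(1+\epsilon\gamma/2)D\le\mu^\epsilon D.$$

*Unsatisfiable case.* Take a timetable of length $\tau=x+y$. Necessarily $\tau\ge D$. We may assume $\tau\le\mu D$, since otherwise $x+\mu y>\mu D$. We will prove $x\le\epsilon D$, which gives
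$$x+\mu y=\mu\tau-\gamma x\ge(1+(1-\epsilon)\gamma)D\ge\mu^{1-\epsilon}D.$$

Say that a vertex $v$ *works* during the first unit of time in $J_v$ labelled $c(v)$ or $*$. A chain is *idle* when none of its vertices works. Every chain is idle for time $\tau-D\le\gamma D$. Let $P(t)$ and $P_Q(t)$ be the working time before $t$ of the master and of chain $Q$. These functions are continuous. When a chain works, the integer part of its function is the number of its working vertex.

Let $Z$ be the set of instants at which the master is idle. Let $A$ be the set at which it works and the label is not $*$. Then $x\le|A|+\gamma D$, so it suffices to bound $|A|$.

Let $\mathcal R_k=\{t:\lfloor P(t)/W\rfloor=k\}$ for $0\le k<U$. Call $Q$ *calm* in round $k$ if its idle time in $\mathcal R_k$, plus that of the master, is at most $\theta W$. Each $Q$ fails to be calm in at most $2\gamma U/\theta$ rounds. So in all but $2\gamma U/\theta^2=2\theta U$ rounds, at least a $1-\theta$ fraction of $\mathcal Q$ is calm. The excluded rounds contribute at most $2\theta D$ to $|A|$.

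Fix a remaining round $k$ with $|A\cap\mathcal R_k|>\theta W$, and a calm $Q$. A *meeting* is an instant of $A\cap\mathcal R_k$ at which $Q$ works. The other instants of $A\cap\mathcal R_k$ have measure at most $\theta W$, so meetings exist. At a meeting, the two working vertices have the same colour. Hence, for some integer $j$,
$$\lfloor P_Q\rfloor=\lfloor P\rfloor+jW,\qquad|P_Q-P-jW|<1. \tag{8}$$
The difference $P_Q-P$ varies by at most $\theta W$ on $\mathcal R_k$, and $\theta W+2<W$. So $j$ is the same at all meetings of $Q$ in this round. Set $a_Q=\chi(k+j)$. While the master is in a slot $h\in S_Q(a_Q)$, there is no meeting of $Q$, because the vertex of $Q$ specified by (8) has colour $\bot$.

Let $A_h$ be the part of $A\cap\mathcal R_k$ that the master spends in slot $h$. Then $|A_h|\le\omega$. Assign each slot to the first of the following cases that applies.

1. *The slot lies in no $S_Q(a_Q)$ with $Q$ calm.* By Lemma 8, these slots contribute at most $(\eta+2\theta)W$. For every other slot, fix a calm $Q$ with $h\in S_Q(a_Q)$.
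2. *We have $|A_h|<4$.* These slots contribute at most $4H\le\theta W$.
3. *No meeting of $Q$ precedes the slot, or none follows it.* Then $A_h$ lies within the first or the last $\theta W$ units of $A\cap\mathcal R_k$. These slots contribute at most $2\theta W$ together.
4. *Meetings of $Q$ occur on both sides.* Let $I\supseteq A_h$ be the interval from the supremum of the earlier meetings to the infimum of the later ones. By (8) and continuity, $P_Q-P$ decreases by at most $2$ across $I$. Since $Q$ is idle on $A\cap I$, it decreases by at least $|A\cap I|-|Z\cap I|$. As $|A\cap I|\ge4$, we obtain $|A\cap I|\le2|Z\cap I|$.

Collect the intervals $I$ of case 4 over all rounds. A minimal subfamily with the same union covers each instant at most twice. So case 4 contributes at most $4|Z|\le4\gamma D$ in total.

Cases 1–3 contribute at most $(\eta+5\theta)W$ per round. This bound also covers the rounds with $|A\cap\mathcal R_k|\le\theta W$. Altogether,
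$$x\le(2\theta+\eta+5\theta+4\gamma+\gamma)D\le13\theta D=\epsilon D.\qquad∎$$

### Proof of Lemma 4

Take words for $G$ and $G'$. Replace each letter $a$ of the first by a copy of the second, with every letter $a'$ changed to $(a,a')$. The result is a word for $G\circ G'$, which proves the first inequality.

For the second, take a timetable for $G\circ G'$ with coloured length $x$ and wildcard length $y$. Put $C=\operatorname{cost}_{\lambda'}(G')\ge1$. Let $J_v$ be the smallest interval containing the intervals of copy $v$. Within $J_v$, let $x_v$ be the time whose colour has first coordinate $c(v)$, and let $y_v$ be the wildcard time. Deleting the rest of $J_v$ leaves a timetable for $G'$, so $x_v+\lambda'y_v\ge C$.

Now relabel each piece of colour $(a,a')$ by $a$, and multiply its length by $1/C$. Multiply the length of each wildcard piece by $\lambda'/C$. With the images of the intervals $J_v$, this is a timetable for $G$. Therefore $(x+\lambda\lambda'y)/C\ge\operatorname{cost}_\lambda(G)$. ∎

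### Proof of Lemma 5

*The code.* Give each of the at most $n$ colours of $G$ an independent, uniformly random codeword in $[q]^\ell$. For a string $u$ over $[q]$ with $1\le|u|\le q\ell/12$, let $\operatorname{hit}(u)$ be the number of colours whose codeword is a subsequence of $u$. A given colour is counted with probability at most $\binom{|u|}{\ell}q^{-\ell}\le4^{-\ell}$. Hence
$$\mathbb E\,2^{\ell\operatorname{hit}(u)}\le(1+2^{-\ell})^n\le3,\qquad\text{and so}\qquad\mathbb E\sum_u(2q)^{-|u|}\,2^{\ell\operatorname{hit}(u)}\le3.$$
Fix the codewords one at a time without increasing the conditional expectation of this sum. Exhaustive evaluation takes time $n^{O(q\log q)}$. Every term of the final sum is at most $3$, so
$$\operatorname{hit}(u)\le\frac{4|u|\log q}{\ell}\qquad\text{whenever }|u|\le q\ell/12. \tag{9}$$

Form $G'$ by replacing each vertex with a chain that spells the codeword of its colour. For each edge $uv$, join the end of chain $u$ to the start of chain $v$. Substituting codewords into a word for $G$ gives $\operatorname{len}(G')\le\ell\operatorname{len}(G)$.

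*Decoding.* Take a word for $G'$ of length $X$. We build a timetable for $G$ from consecutive segments $1,\dots,X$. Segment $i$ contains:

- a wildcard piece of length $48/(q\ell)$;
- for each power of two $k\in(\ell/2,\,q\ell/48]$ dividing $i$, one unit of every colour whose codeword is a subsequence of the part of the word at positions in $(i-2k,i+2k)$.

The chain of $v$ spans a range of $k_v\ge\ell$ consecutive positions. Let $J_v$ be the union of the corresponding segments. These intervals respect precedence. If $k_v\ge q\ell/48$, then $J_v$ contains a full unit of wildcard. Otherwise, let $k$ be the largest power of two not exceeding $k_v$. The range contains a multiple $i$ of $k$ and lies inside $(i-2k,i+2k)$. So segment $i$ supplies a unit of $c(v)$, and the timetable is valid.

Its wildcards cost $48X/\ell$ at price $q$. There are at most $\log q$ values of $k$. By (9), each contributes coloured time at most $(X/k)\cdot16k\log q/\ell$. Thus
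$$\operatorname{cost}_q(G)\le(48+16\log^2q)\,\frac X\ell\le\frac{64X\log^2q}{\ell}.\qquad∎$$
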